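\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\xhdr}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Advance Notice Suffices: Exact Individual Fairness\\ with Optimal Constant Regret in Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} Two customers ask for the same product a moment apart, and only one is served. Jaillet, Podimata and Zhou call a policy $(\alpha,\delta)$-fair if, outside an exceptional event of probability $\delta$, this happens with probability at most $\alpha$ times the distance between the two customers. For linear distance, their grace period gives regret $O(\alpha^{-2}\log(1/\delta))$ at best, which grows with the horizon $T$ at their choice $\delta=1/T$. We ask how much of this loss is necessary.

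\xhdr{Methodology/results:} We give a policy for network revenue management that is fair on every arrival sequence ($\delta=0$) and has regret $O(1/\alpha)$, uniformly in the horizon and the capacities. It needs neither the arrival rates nor a non-degeneracy assumption, and the order $1/\alpha$ is optimal. The same method makes any online policy exactly fair under adversarial arrivals, at an optimal additive loss of order $\alpha^{-1}\log(\alpha T)$. If instead the probability of changing a decision must be at most $\beta$ given the whole history, except with probability $\delta$, the optimal worst-case regret is $\Theta(\beta^{-1}+\beta^{-1/2}\log(1/\delta))$.

\xhdr{Managerial implications:} A seller who commits inventory slightly ahead of demand, and randomizes when each commitment takes effect, pays a price for fairness that does not grow with the market.
\end{abstract}

\section{Introduction}\label{sec:intro}

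In quantity-based revenue management (RM), a seller with limited resources accepts or rejects requests as they arrive. Good policies often serve only part of the demand for a product. They may therefore accept one customer and turn away an identical customer who comes next.

\citet{JPZ}, henceforth JPZ, present survey evidence that customers resent such treatment, and they propose a fairness requirement that limits its probability. They meet the requirement with a \emph{grace period}: when the seller wants to change the decision for a customer type, the change takes effect at each arrival with a small probability $\beta$. Their main result (Theorem~2 there) turns a re-solving policy with regret $O(T^\eta)$ into an $(\alpha,\delta)$-fair policy with regret
\begin{equation}\label{eq:jpz}
O\big(\max\{T^\eta,\ \log_{1-\beta}\delta\}\big).
\end{equation}
With $\delta=1/T$ this is logarithmic at best, although constant regret is attainable without fairness. For unknown arrival rates their bound is $O(T^{2/3}\log T)$, under a non-degeneracy assumption. They also argue that $\delta=0$ is incompatible with sublinear regret. We know of no later improvement of these bounds.

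The logarithm in \eqref{eq:jpz} arises because a grace period can only postpone a change. The seller must hold enough stock to survive an unusually long postponement. We instead plan the decisions ahead and shift the entire plan by a random number of customers, forward or backward. A shift changes who is served, but it never uses more stock than the plan has reserved.

\subsection{Main Contributions}

\xhdr{``Sliding Schedule'' Design.} Section~\ref{sec:slide} shows that any plan announced with enough notice can be carried out fairly on every arrival sequence. The expected number of extra rejections does not depend on $T$ (Theorem~\ref{thm:slide}).

\xhdr{Exact Fairness with Optimal Constant Regret.} Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:jpz} by a bound free of both $T$ and $\delta$. It holds with $\delta=0$, with unknown arrival rates, and in degenerate instances. For linear distance it also improves the dependence on $\alpha$ from $\alpha^{-2}$ to $\alpha^{-1}$, which is optimal (Theorem~\ref{thm:lower}). Section~\ref{sec:possible} explains why the impossibility argument of JPZ does not apply.

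\xhdr{One Conversion for All Policies.} JPZ modify six algorithms separately. Theorem~\ref{thm:adv} converts any online policy, under any arrivals, and its additive loss is of optimal order.

\xhdr{Fairness Conditional on the History.} A grace period also limits the probability of a change given everything that has happened. Theorem~\ref{thm:seq} determines the optimal regret under this requirement. Here a term $\log(1/\delta)$ is unavoidable, but its coefficient is of order $\beta^{-1/2}$ rather than $\beta^{-1}$.

\begin{table}[ht]
\centering\small
\caption{Revenue loss for the distance $d(k)=k$. Tightness refers to the worst case.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}\hline
\textbf{Setting}&\textbf{Grace period (JPZ)}&\textbf{This paper}\\\hline
Known rates&$O(\alpha^{-2}\log(1/\delta))$ at best&$\Theta(\alpha^{-1})$, $\delta=0$\\\hline
Unknown rates&$O(T^{2/3}\log T)$, non-degenerate&$\Theta(\alpha^{-1})$, $\delta=0$\\\hline
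Adversarial arrivals&Specific policies, $\delta>0$&$\Theta(\alpha^{-1}\log(\alpha T))$, any policy, $\delta=0$\\\hline
Given the history&$O(\beta^{-1}\log(1/\delta))$ at best&$\Theta(\beta^{-1}+\beta^{-1/2}\log(1/\delta))$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the comparison. Appendix~\ref{app:related} discusses other related work and the origins of the ideas we use.

\section{Network Revenue Management Model \& Preliminaries}\label{sec:model}

There are $L$ resources with capacities $m\in\mathbb R_+^L$, $n$ customer types, and a known number $T$ of periods. At most one customer arrives in each period. Accepting a type $i$ customer earns $r_i\in(0,\bar r]$ and consumes $A_i\in\mathbb R_+^L$. Decisions are irrevocable, and capacities must be respected on every sample path. Let $\bar a$ and $\underline a$ be the largest and smallest positive entries of $A$, and put $\rho=L\bar a/\underline a$.

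Let $\Lambda_i(s)$ count the type $i$ arrivals in periods $1,\dots,s$, and let $N=\Lambda(T)$. The $u$-th type $i$ customer is $i(u)$. We set $x_{i,u}=1$ if this customer is accepted and $x_{i,u}=0$ otherwise, and write $X_i=\sum_u x_{i,u}$. In period $s$, the number of periods left, including the current one, is $\tau=T-s+1$.

\subsection{Regret}

Under \emph{stochastic} arrivals, each period independently brings a type $i$ customer with probability $\lambda_i$, where $\sum_i\lambda_i\le1$ and $\lmin=\min_i\lambda_i>0$. Under \emph{adversarial} arrivals, the sequence is arbitrary and fixed in advance. For $D\in\mathbb R_+^n$, let $z(D)$ be the lexicographically largest optimal solution of
\[
\max\Big\{r\cdot z:\ \sum_iA_iz_i\le m,\ 0\le z\le D\Big\}.
\]
The hindsight solution is $z^\star=z(N)$. A policy $\pi$ with expected revenue $\Rev(\pi)$ has $\Reg(\pi)=\E[r\cdot z^\star]-\Rev(\pi)$.

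\subsection{Review: Three Standard Tools}

The following lemmas are proved in Appendix~\ref{app:tools}. All norms are maximum norms.

\begin{lemma}\label{lem:lp}
There is a constant $\kappa$, depending only on $A$, such that $\|z(D)-z(D')\|\le\kappa\|D-D'\|$ for all $m,D,D'\ge0$.
\end{lemma}

\begin{lemma}\label{lem:max}
For $\epsilon>0$ let $Y_\epsilon=\max_{0\le t\le T}\big(\|N-\Lambda(T-t)-t\lambda\|-\epsilon t\big)$. Under stochastic arrivals, $\PP[Y_\epsilon\ge y]\le2ne^{-8\epsilon y}$ for $y\ge0$, and $\E Y_\epsilon\le n/(4\epsilon)$.
\end{lemma}

\begin{lemma}\label{lem:cap}
Let $z\ge0$ satisfy $\sum_iA_iz_i\le m$, and let $b\ge0$ and $R\ge1$. Suppose that, for each $i$, at most $(z_i+b)/R$ requests for the bundle $RA_i$ are made. Process the requests in any order, granting each one that fits in the capacity not yet granted. Then at most $\rho(nb+R)/R$ requests are refused.
\end{lemma}

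\section{Individual Fairness Metrics}\label{sec:def}

Fix $\alpha\in(0,1)$ and a nondecreasing distance function $d$ on the positive integers with $d(1)=1$. As in JPZ, assume there is a least integer $w_\alpha$ with $\alpha d(w_\alpha)\ge1$. Write $\PP_\omega$ for probability over the policy's randomization when the arrival sequence is $\omega$.

\begin{definition}\label{def:fair}
A policy is \emph{$(\alpha,\delta)$-fair} if, for all $\omega$ outside a set of probability at most $\delta$, all types $i$ and all distinct $u,v\le N_i$,
\begin{equation}\label{eq:fair}
\PP_\omega[x_{i,v}=1,\,x_{i,u}=0]\le\alpha\,d(|u-v|)\,\min\big\{\PP_\omega[x_{i,v}=1],\,\PP_\omega[x_{i,u}=0]\big\}.
\end{equation}
It is \emph{exactly $\alpha$-fair} if \eqref{eq:fair} holds for every $\omega$. It is \emph{weakly} $(\alpha,\delta)$-fair if it meets the first requirement with the minimum replaced by $1$.
\end{definition}

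The definition in JPZ (Definition~3) conditions on the acceptance in its wording and on the rejection in its formula. An earlier version of their paper uses the joint probability. Inequality \eqref{eq:fair} implies all three versions, in both orders of arrival. Our stochastic lower bound needs only the weakest version.

The relevant scale is the \emph{width}
\[
W=\max_{1\le k<w_\alpha}\frac{k}{\alpha d(k)},\qquad\text{which satisfies}\qquad\min\{1,k/W\}\le\alpha d(k)\ \text{ for all }k\ge1.
\]
We have $1/\alpha\le W\le w_\alpha/\alpha$, and $W=1/\alpha$ if $d(k)\ge k$ for all $k$. JPZ take $\beta=1-(1-\alpha)^{1/w_\alpha}$. For $\alpha\le1/2$ and every $d$, their bound \eqref{eq:jpz} thus contains the term
\[
\log_{1-\beta}\delta=\frac{w_\alpha\ln(1/\delta)}{-\ln(1-\alpha)}\ge\tfrac12W\ln(1/\delta).
\]

\subsection{Why Exact Fairness Is Possible}\label{sec:possible}

JPZ (Section~10.3 and its appendix) state that $\delta=0$ forces zero revenue. Under Definition~\ref{def:fair} this is not so. Suppose that $2m$ identical customers arrive and there are $m$ units. Place the customers on a circle and accept a uniformly random arc of $m$ of them. Everyone is accepted with probability $1/2$, and the left side of \eqref{eq:fair} is at most $\frac12\min\{1,|u-v|/m\}$. For $m\ge W$ this policy is fair and sells out.

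The argument in JPZ applies the fairness inequality to the customer who finds one unit left. That customer's index depends on the policy's randomization, whereas the definition concerns fixed indices $u$ and $v$. The argument therefore addresses fairness conditional on the history, which we treat in Section~\ref{sec:seq}.

\section{The ``Sliding Schedule''}\label{sec:slide}

We separate planning from serving. Fix an integer block length $R$. For each type $i$, a \emph{planner} issues tickets numbered $1,2,\dots$ in blocks of $R$. When $i(u)$ arrives, the planner chooses an integer \emph{notice} $h_{i,u}\ge0$. It then issues blocks for as long as type $i$ has fewer than $u+h_{i,u}$ tickets.

Each block is labeled \emph{accept} or \emph{reject} when issued. An accept block is \emph{funded} if $RA_i$ fits in the unreserved capacity, and this bundle is then reserved for good. Otherwise the block is \emph{void}. The planner sees the arrivals, but not the actual decisions or the randomness used to make them.

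At the end of the horizon, type $i$ has $F_i\ge N_i$ tickets. Of these, $Q_i$ are labeled accept and $P_i=F_i-Q_i$ are labeled reject. Let $V_i\le Q_i$ be the number of void tickets. Set $y_i(p)=1$ if ticket $p$ is issued and funded, and $y_i(p)=0$ for every other $p\in\mathbb Z$.

Put $h_{i,u}=0$ for $u\le0$, and $f_{i,u}=2^{-h_{i,u}/R}$. The planner is \emph{admissible} if, on every arrival sequence and for every type,
\begin{equation}\label{eq:adm}
|h_{i,u}-h_{i,u-1}|\le1\quad(1\le u\le N_i),\qquad\sum_{u=1}^{N_i}f_{i,u}\le7R.
\end{equation}

\begin{definition}[Sliding Schedule]
Before the first period, try to reserve a spare bundle $RA_i$ for each type in turn. A type whose spare bundle does not fit is always rejected. For every other type, draw independently (we drop the index $i$):
\begin{itemize}
\item a \emph{shift} $Z\in\mathbb Z$, with $\PP[Z=k]=\mu(k)$ proportional to $2^{-|k|/R}$;
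\item a \emph{window start} $J$, with $\PP[J=v]=f_v/(8R)$ for $2-R\le v\le N$, and $J=\infty$ otherwise;
\item a fair coin $\xi\in\{0,1\}$.
\end{itemize}
The decision for customer $u$ is
\[
x_u=\begin{cases}\xi&\text{if }J\le u<J+R,\\ y(u+Z)\,\mathbf 1\{Z\le h_u\}&\text{otherwise.}\end{cases}
\]
\end{definition}

This rule is online. If $Z\le h_u$, then $y(u+Z)$ is known when customer $u$ is served. The probabilities defining $J$ sum to at most $1$ by \eqref{eq:adm}. To sample $J$, draw one uniform number in $[0,1]$ and take the first index at which their running sum reaches it.

\begin{theorem}\label{thm:slide}
Let $R=\lceil300W\rceil$ and let the planner be admissible. The Sliding Schedule respects the capacities and is exactly $\alpha$-fair. Given the arrival sequence and the planner's choices,
\begin{equation}\label{eq:count}
\E X_i\ge Q_i-V_i-(F_i-N_i)-6R=N_i-P_i-V_i-6R.
\end{equation}
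\end{theorem}

\begin{proof}
Distinct customers read distinct tickets, and the spare bundle covers the window. Hence capacities are respected. If a type has no spare bundle, all its accept blocks are void, and both \eqref{eq:fair} and \eqref{eq:count} are trivial.

Fix any other type, the arrival sequence, the planner's choices, and $a\in\{0,1\}$. With $q=2^{-1/R}$,
\begin{equation}\label{eq:Z}
\mu(0)=\frac{1-q}{1+q}\le\frac1{2R},\qquad
\PP[Z>h_u]=\frac{qf_u}{1+q}\le\frac{f_u}2,\qquad
\E|Z|=\frac{2q}{1-q^2}\le\frac R{\ln2}.
\end{equation}
In Steps 1--3, let $1\le u<N$.

\emph{Step 1: the shift.} Let $\bar x_u=y(u+Z)$. If $y(p)\ne y(p+1)$, then $p$ is a multiple of $R$, and $y$ equals $a$ on one of the two adjacent intervals of length $R$. Every $p'$ in that interval has $|p'-p|\le R$, so $\mu(p'-u)\ge\mu(p-u)/2$. Thus $u+Z$ falls in the interval with probability at least $R\mu(p-u)/2$. Each interval is used by at most two values of $p$. Summing over $p$ gives
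\[
\PP[\bar x_u\ne\bar x_{u+1}]\le\frac4R\,\PP[\bar x_u=a].
\]

\emph{Step 2: limited notice.} Let $x'_u=\bar x_u\mathbf 1\{Z\le h_u\}$. By \eqref{eq:Z}, $\PP[\bar x_u=a]\le\PP[x'_u=a]+f_u/2$. The indicators for $u$ and $u+1$ differ only if $Z=\max\{h_u,h_{u+1}\}$, which has probability at most $f_u/(2R)$. Hence
\[
\PP[x'_u\ne x'_{u+1}]\le\frac{4\,\PP[x'_u=a]+\frac52f_u}{R}.
\]

\emph{Step 3: the window.} By \eqref{eq:adm}, $f_u/2\le f_v\le2f_u$ whenever $|u-v|\le R$. So the window contains $u$ with probability between $f_u/16$ and $1/8$, and
\[
\PP[x_u=a]\ge\tfrac78\PP[x'_u=a]+\tfrac1{32}f_u.
\]
The window contains exactly one of $u,u+1$ only if $J\in\{u-R+1,u+1\}$, which has probability at most $f_u/(2R)$. Therefore
\[
\sigma_u:=\PP[x_u\ne x_{u+1}]\le\frac{4\,\PP[x'_u=a]+3f_u}R\le\frac{96}R\,\PP[x_u=a]\le\frac{\PP[x_u=a]}{3W}.
\]
Moreover $\PP[x_{u+1}=a]\ge\PP[x_u=a]-\sigma_u\ge(3W-1)\sigma_u$. Since $W\ge1$,
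\begin{equation}\label{eq:step}
\sigma_u\le\frac1{2W}\min\big\{\PP[x_u=a],\,\PP[x_{u+1}=a]\big\}.
\end{equation}

\emph{Step 4: all pairs.} Let $k=|u-v|\le W$, and walk from $u$ to $v$. By \eqref{eq:step}, each step multiplies the probability of outcome $a$ by at most $1+1/(2W)$. Adding the probabilities of a change at the $k$ steps gives
\[
\PP[x_u\ne x_v]\le\Big[\Big(1+\frac1{2W}\Big)^k-1\Big]\PP[x_u=a]\le\frac kW\,\PP[x_u=a].
\]
So for all $u\ne v$ we have $\PP[x_u=a,\,x_v\ne a]\le\min\{1,|u-v|/W\}\,\PP[x_u=a]$. This linear inequality survives averaging over the planner's choices. Its cases $a=0$ and $a=1$ give \eqref{eq:fair}.

\emph{Step 5: sales.} At least $Q-V-(F-N)$ of the tickets $1,\dots,N$ are funded. The shift loses at most $|Z|$ acceptances, the indicator at most $\#\{u\in[N]:Z>h_u\}$, and the window at most $R$. By \eqref{eq:adm} and \eqref{eq:Z}, the expected total is at most $R/\ln2+7R/2+R\le6R$.
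\end{proof}

The shift is two-sided because \eqref{eq:fair} compares each customer with both earlier and later ones. The window keeps both outcomes likely enough to mask the rare event that the shift exceeds the notice.

\section{Exactly Fair RM under Stochastic Arrivals}\label{sec:stoch}

\subsection{Algorithm \textsf{Sliding-RDLP}}

We now need an admissible planner that stays close to $z^\star$. A constant notice violates \eqref{eq:adm} for large $T$, while a notice that remains large wastes tickets at the end. We let the notice grow at first and then follow $\sqrt{R\tau}$ downward.

To label a new type $i$ block, the planner uses a forecast $\hat N$ of total demand and the solution $\hat z=z(\hat N)$. Let $Q$ and $P$ be the current numbers of accept and reject tickets of that type. The planner picks the label with more room left:
\begin{equation}\label{eq:label}
\text{label the block accept}\iff\hat z_i-Q\ge(\hat N_i-\hat z_i)-P.
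\end{equation}
This adapts the rule of \citet{AG} and \citet{VB} to customers who have not yet arrived.

\begin{algo}[\textsf{Sliding-RDLP}]\label{alg:main}
Run the Sliding Schedule with $R=\lceil300W\rceil$ and the following planner. In period $s$, after observing the arrival:
\begin{enumerate}
\item If $s$ or $\tau$ belongs to $\{1,2,4,8,\dots\}$, set $\hat N=T\Lambda(s)/s$ and $\hat z=z(\hat N)$.
\item If the arrival is $i(u)$, set $h_{i,u}=h_{i,u-1}+1$ when $h_{i,u-1}<\sqrt{R\tau}$, and $h_{i,u}=h_{i,u-1}-1$ otherwise.
\item Label any new blocks by \eqref{eq:label}.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem]\label{thm:main}
For every $\alpha\in(0,1)$, distance $d$, horizon $T$ and capacity vector $m$, Algorithm~\ref{alg:main}: (i) is exactly $\alpha$-fair, and (ii) has regret at most $CW$, where $C$ depends only on $A$, $\bar r$ and $\lmin$. It does not use the arrival rates, and it re-solves the linear program at most $2\log_2T+2$ times.
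\end{theorem}

\begin{remark}
One policy is $(\alpha,\delta)$-fair for all $\delta\ge0$ at once. Its regret is $O(1/\alpha)$ when $d(k)\ge k$. Since $C$ does not depend on $m$, degenerate instances are included.
\end{remark}

\paragraph{Proof Sketch.} By \eqref{eq:count} and Lemma~\ref{lem:cap}, it suffices that $Q_i$ and $P_i$ exceed their hindsight values $z_i^\star$ and $N_i-z_i^\star$ by $O(R)$ in expectation. With $\tau$ periods left, about $\lambda_i\tau-\sqrt{R\tau}$ future customers have no ticket. Rule \eqref{eq:label} picks a label that has at least half of this room. The room absorbs the forecast error, except near the start, when few tickets exist, and when $\tau=O(R)$. Appendix~\ref{app:stoch} gives the full proof.

\subsection{Lower Bounds}

We use two instances, each with one resource and unit requests. Instance $\mathcal I_1$ has one type, with $r_1=1$ and $\lambda_1=1/2$. Instance $\mathcal I_2$ has two types, with $r=(2,1)$, $\lambda=(1/3,1/3)$ and $m=\lfloor T/2\rfloor$.

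\begin{theorem}\label{thm:lower}
The following hold even when the rates are known.
\begin{enumerate}
\item[(i)] Fix $\alpha$, $d$ and a positive integer $j$ with $\alpha d(j)\le1/24$. If $\pi_T$ is weakly $(\alpha,\delta_T)$-fair on $\mathcal I_2$ and $\delta_T\to0$, then
\[
\liminf_{T\to\infty}\Reg(\pi_T)\ge\frac1{12}\Big\lfloor\frac{j}{48\,\alpha d(j)}\Big\rfloor.
\]
\item[(ii)] For each $\alpha\le1/200$ there are $T$ and $m$ for which every weakly $(\alpha,1/2)$-fair policy on $\mathcal I_1$ has regret $\Omega(1/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $j=1$ shows that Theorem~\ref{thm:main} has the optimal order whenever $d(k)\ge k$. This holds in the regime of JPZ, where $m$ is proportional to $T$ and $\delta=1/T$. For $d(k)=k^p$ with fixed $p\in(0,1)$, take $j=\lfloor(24\alpha)^{-1/p}\rfloor$. Both bounds then have order $\alpha^{-1/p}$.
\end{remark}

The proof is in Appendix~\ref{app:stoch}.

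\section{Exactly Fair RM under Adversarial Arrivals}\label{sec:adv}

Without forecasts, the planner can copy the sales of a given policy with a short lag.

\begin{algo}[\textsf{Sliding-$\pi$}]\label{alg:adv}
Simulate an online policy $\pi$ on the true arrivals, with its own copy of the inventory. Let $\tilde X_i$ be its running number of type $i$ acceptances. Run the Sliding Schedule with $R=\lceil300W\rceil$ and notice $h_{i,u}=\min\{u,H\}$, where $H=\lceil R\log_2(1+T/R)\rceil$. Label a new type $i$ block accept if and only if the current number $Q$ of accept tickets satisfies $Q+R\le\tilde X_i$.
\end{algo}

\begin{theorem}\label{thm:adv}
(i) For every online policy $\pi$, Algorithm~\ref{alg:adv} is exactly $\alpha$-fair. On every arrival sequence, its expected revenue is at least that of $\pi$ minus $CW\ln(2+T/W)$, where $C$ depends only on $A$ and $\bar r$.

(ii) Let $\alpha\le1/2$. Consider one resource with integer capacity $m\ge1$, horizon $T=2m$, and two types with unit requests and unit rewards. On some sequence, every exactly $\alpha$-fair policy loses at least $(\ln(\alpha m)-1)/(5\alpha)$ in expectation against first-come-first-served. The sequence may depend on the policy.
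\end{theorem}

\begin{remark}
Fix $\alpha$ and $d$. A dynamic bid-price policy with regret $O(\sqrt T)$ keeps that regret and still solves no linear program, whereas JPZ obtain $O(T^{2/3}\log T)$. The first-order policy of \citet{LZ} becomes exactly fair with regret $O(\log T)$.
\end{remark}

The proof is in Appendix~\ref{app:adv}.

\section{Extension: Fairness Conditional on the History}\label{sec:seq}

An observer who sees all past decisions may infer the shift and predict the next change. The following requirement, which is the one a grace period is built to meet, protects against such an observer.

\begin{definition}
Let $\mathcal H_{i,u}$ consist of all arrivals up to and including $i(u)$ and all earlier decisions. A \emph{violation} occurs at $i(u)$, $u\ge2$, if $\PP[x_{i,u}\ne x_{i,u-1}\mid\mathcal H_{i,u}]>\beta$. A policy is \emph{sequentially $(\beta,\delta)$-fair} if the probability that any violation occurs is at most $\delta$.
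\end{definition}

We keep the coin flips of the grace period and let a planner decide when to start them. Accepting is safe if there is enough stock to outlast a grace period. It is also safe if there is enough stock for all the customers who are likely to come. The second case lets the seller sell most of the safety stock at the end.

Assume that $\lambda$ is known, and put
\[
\ell=\ln(4n/\delta),\qquad G=\lceil\ell/\beta\rceil+1,\qquad\theta=\sqrt\beta,\qquad\Delta=\ell/\theta.
\]

\begin{algo}[\textsf{Planned-GP}]\label{alg:seq}
Run a planner with $R=1$, no spare bundles, notice $h_{i,u}=\lceil\min\{G,\lambda_i\tau\}\rceil$, forecast $\hat N=\Lambda(s)+(T-s)\lambda$, and rule \eqref{eq:label}. Its reservations serve only as bookkeeping. When $i(u)$ arrives, after the planner has moved:
\begin{enumerate}
\item Let $B$ be the number of funded type $i$ tickets minus the number of type $i$ acceptances so far. The \emph{target} is accept if $B\ge\min\{G,(\lambda_i+\theta)\tau+\Delta\}$, and reject otherwise.
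\item Toss a coin with heads probability $\beta$. On heads use the target. On tails repeat $x_{i,u-1}$, where $x_{i,0}=0$.
\item If $A_i$ does not fit in the actual remaining inventory, reject regardless.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:seq}
Let $\beta,\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] For all $T$ and $m$, Algorithm~\ref{alg:seq} is sequentially $(\beta,\delta)$-fair and has regret at most
$C\big(\beta^{-1}+\beta^{-1/2}\ln(1/\delta)\big)$, where $C$ depends only on $A$, $\bar r$ and $\lmin$.
\item[(ii)] If $\beta\le1/100$, there are $T$ and $m$ for which every sequentially $(\beta,\delta)$-fair policy on $\mathcal I_1$ has regret at least $c\big(\beta^{-1}+\beta^{-1/2}\ln(1/\delta)\big)$, where $c>0$ is an absolute constant.
\item[(iii)] On $\mathcal I_2$, every sequentially $(\beta,1/T)$-fair policy has regret $\Omega(\log T)$.
\end{enumerate}
\end{theorem}

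Part (iii) shows that no sequentially fair grace-period policy with $\delta=1/T$ can match the constant regret of Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:seq}.

\section{Discussion}

The price of individual fairness depends on what customers observe. If a customer compares her outcome with that of another customer, exact fairness costs a constant. If she sees the entire sales record, the worst-case cost grows with $\log(1/\delta)$. Theorems~\ref{thm:main} and~\ref{thm:seq} use different policies, and we do not claim that either meets the other's requirement.

We have not optimized the numerical constants, and the block length $300W$ is conservative. For fixed $\delta$, our matching lower bounds choose the horizon as a function of the fairness parameters. Smaller regret may be possible when $\delta$ is fixed and $T\to\infty$ with proportional capacities.

\appendix
\section*{Appendix}

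\section{Supplementary Material for Section~\ref{sec:intro}: Other Related Work}\label{app:related}

\xhdr{Constant Regret without Fairness.} With known rates, constant regret without non-degeneracy is due to \citet{AG} for one resource, and to \citet{BW} and \citet{VB} for networks. \citet{BF} commit to many actions after each re-solve. \citet{LWZ} handle unknown rates with $O(\log\log T)$ re-solves concentrated at both ends of the horizon, and \citet{LZ} need no linear program. Our labeling rule and two-ended re-solving schedule come from this line of work. These policies have no individual fairness guarantee.

\xhdr{Individual Fairness over Time.} \citet{Dw} formulate individual fairness as a Lipschitz condition. \citet{GK}, \citet{AK} and \citet{En} study sequential versions. These constrain the treatment or lottery given to each individual. The notion of JPZ constrains the joint distribution of two realized decisions.

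\xhdr{Rare Changes and Random Shifts.} \citet{SXZ} limit the number of switches in network RM. Such a limit does not control the probability of a switch at a given customer. \citet{KV} use a randomly shifted grid to make switches unlikely in online learning. The two-sided geometric distribution and its bounded likelihood ratios are standard in differential privacy \citep{GRS}. The Sliding Schedule combines these two ideas with advance reservation and the masking window.

\section{Supplementary Material for Section~\ref{sec:model}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
We use \citet[Theorem~10.5]{Sch}. For every matrix $M$ there is a constant $\kappa(M)$ with the following property. If $\max\{c\cdot z:Mz\le b\}$ and $\max\{c\cdot z:Mz\le b'\}$ are finite, then each optimum of the first is within $\kappa(M)\|b-b'\|$ of some optimum of the second. The constant does not depend on $c$. Take $c=r+(\eta,\eta^2,\dots,\eta^n)$. Our two feasible sets are polytopes, so for small $\eta>0$ their unique optima are $z(D)$ and $z(D')$.
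\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Fix a type and a sign, and let $S_t=\pm(N_i-\Lambda_i(T-t)-t\lambda_i)$. By Hoeffding's lemma, $\exp(8\epsilon(S_t-\epsilon t))$ is a supermartingale starting at $1$. By Ville's inequality it reaches $e^{8\epsilon y}$ with probability at most $e^{-8\epsilon y}$. Take a union bound, and integrate over $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Suppose resource $j$ blocks some request. Then more than $m_j-R\bar a$ of it is granted, while at most $m_j+n\bar ab$ is requested. So the refused requests ask for at most $\bar a(nb+R)$ of it in total. Each request blocked by $j$ asks for at least $R\underline a$ of it. Sum over the $L$ resources.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:stoch}}\label{app:stoch}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider a type $i$ block just after it is issued. Its \emph{excess} is the number of type $i$ tickets with its label, minus $z_i^\star$ for an accept block and minus $N_i-z_i^\star$ for a reject block. Let $\Phi$ be the maximum of $0$ and all excesses. Looking at the last block with each label gives
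\begin{equation}\label{eq:Phi}
Q_i\le z_i^\star+\Phi,\qquad P_i\le N_i-z_i^\star+\Phi.
\end{equation}

\begin{lemma}\label{lem:excess}
Suppose that a block is labeled by \eqref{eq:label} when $i(u)$ arrives with $\tau$ periods left, and that type $i$ had $F$ tickets before this block. For every $\epsilon>0$, its excess is at most
\[
R+(\kappa+\tfrac12)\|\hat N-N\|+\tfrac12\big(F-u+1+Y_\epsilon+\epsilon\tau-\lambda_i\tau\big).
\]
\end{lemma}

\begin{proof}
The two sides of the inequality in \eqref{eq:label} add up to $\hat N_i-F$, so the larger is at least half of this. Thus an accept label implies $Q\le\hat z_i-\hat N_i/2+F/2$, and a reject label implies $P\le\hat N_i/2-\hat z_i+F/2$. By Lemma~\ref{lem:lp}, in both cases the excess is at most
\[
R+(\kappa+\tfrac12)\|\hat N-N\|+\tfrac12(F-N_i).
\]
Finally, $N_i-u+1$ counts the type $i$ arrivals in the last $\tau$ periods, so it is at least $\lambda_i\tau-\epsilon\tau-Y_\epsilon$.
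\end{proof}

\emph{Part 1: fairness.} Fix a type, and let $\tau_u$ be the value of $\tau$ when customer $u$ arrives. The notice moves by one at each step. It decreases only from a value of at least $\sqrt{R\tau_u}\ge1$, so it stays nonnegative. We claim that
\[
h_u\ge\min\{u,\sqrt{R\tau_u}-1\}.
\]
This holds for $h_1=1$ and after every decrease. After an increase it follows by induction, since $\tau_u<\tau_{u-1}$. The $\tau_u$ are distinct positive integers. Hence, on every arrival sequence,
\[
\sum_{u=1}^{N}f_u\le\sum_{u\ge1}2^{-u/R}+2^{1/R}\sum_{\tau\ge1}2^{-\sqrt{\tau/R}}\le\frac R{\ln2}+2^{1/R}\frac{2R}{(\ln2)^2}\le7R.
\]
The planner is admissible, and Theorem~\ref{thm:slide} gives (i).

\emph{Part 2: the excess.} Let $\epsilon=\lmin/(16(\kappa+1))$. Let $S$ be the last period $s$ with $\|\Lambda(s)/s-\lambda\|>\epsilon$, or $0$ if there is none. Then
\[
\epsilon S/2\le\max_{0\le s\le T}\big(\|\Lambda(s)-s\lambda\|-\epsilon s/2\big).
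\]
By time reversal the right side is distributed as $Y_{\epsilon/2}$. So $\E S\le n/\epsilon^2$.

Consider a block issued when $i(u)$ arrives in period $s$, with $F$ earlier tickets. The notice has just increased, since otherwise $u+h_u$ is unchanged and no block is issued. Thus
\[
F\le u+h_{u-1}\le\min\{2u,\ u+\sqrt{R\tau}\}.
\]
Let $s'\le s$ be the latest re-solving period. The schedule ensures $s\le2s'$ and $T-s'\le2\tau$.

If $s'\le S$, the excess is at most $F+R\le2s+R\le4S+R$.

If $s'>S$, use the identity
\[
\hat N-N=(T-s')\big(\Lambda(s')/s'-\lambda\big)-\big(N-\Lambda(s')-(T-s')\lambda\big)
\]
to get $\|\hat N-N\|\le Y_\epsilon+2\epsilon(T-s')\le Y_\epsilon+4\epsilon\tau$. Since $(4\kappa+\frac52)\epsilon\le\lmin/4$, Lemma~\ref{lem:excess} bounds the excess by
\[
R+\tfrac12+(\kappa+1)Y_\epsilon+\tfrac12\sqrt{R\tau}-\tfrac14\lmin\tau\le R+\tfrac12+(\kappa+1)Y_\epsilon+\frac R{4\lmin}.
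\]
Both bounds are independent of the block. Therefore
\begin{equation}\label{eq:EPhi}
\E\Phi\le R+\tfrac12+\frac R{4\lmin}+\frac{(\kappa+1)n}{4\epsilon}+\frac{4n}{\epsilon^2}.
\end{equation}

\emph{Part 3: regret.} Apply Lemma~\ref{lem:cap} to the spare bundles and accept blocks, with $z=z^\star$ and $b=\Phi+R$. This gives $\sum_iV_i\le\rho(n\Phi+(n+1)R)$. By \eqref{eq:count} and \eqref{eq:Phi}, $\E[X_i\mid\omega]\ge z_i^\star-\Phi-V_i-6R$. Consequently
\[
\Reg\le\bar r\big[n(1+\rho)\,\E\Phi+(6n+\rho(n+1))R\big].
\]
Since $1\le W$ and $R\le301W$, \eqref{eq:EPhi} proves (ii). The number of re-solves follows from Step~1 of the algorithm. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first prove two lemmas that hold for all policies.

\begin{lemma}\label{lem:I1}
On $\mathcal I_1$, let $T\ge25$ and $m=\lfloor T/4\rfloor$. If the probability that some two customers receive different decisions is at most $3/4$, then the regret is at least $m/8$.
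\end{lemma}

\begin{proof}
Hoeffding's inequality gives $\PP[N_1\le m]\le e^{-T/8}\le1/16$. So the expected hindsight revenue is at least $15m/16$. The policy earns something only if two decisions differ or everyone is accepted, and the latter requires $N_1\le m$. Its expected revenue is thus at most $13m/16$.
\end{proof}

On $\mathcal I_2$, let $c_k$ be the inventory when $k$ periods are left. Given that a type 1 customer arrives in period $T-k+1$, let $\phi_k$ be the probability that $c_k\le5k/6$ and this customer is accepted.

\begin{lemma}\label{lem:I2}
For every policy and every $0\le K\le T/2$,
$\Reg\ge\frac16\sum_{k=K+1}^{2K}(1-\phi_k)-o(1)$. The error term depends only on $T$.
\end{lemma}

\begin{proof}
The policy earns $X_1+(m-c_0)$. The hindsight revenue is $\min\{m,N_1\}+\min\{m,N_1+N_2\}$, whose mean is $\E N_1+m-o(1)$ by Hoeffding's inequality. Hence
\[
\Reg=\E[N_1-X_1]+\E c_0-o(1).
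\]
Let $\psi_k$ be the probability of rejection given a type 1 arrival in period $T-k+1$. Then $\sum_k\psi_k=3\,\E[N_1-X_1]$. Since $c_k$ is independent of that arrival, $1-\phi_k\le\PP[c_k>5k/6]+\psi_k$. Also $\E[c_0\mid c_k]\ge c_k-2k/3$, so $\PP[c_k>5k/6]\le6\,\E c_0/k$. Summing over $K<k\le2K$ gives $\sum_k(1-\phi_k)\le6\,\E c_0+3\,\E[N_1-X_1]$.
\end{proof}

\emph{Part (i).} Let $K=\lfloor j/(48\alpha d(j))\rfloor$ and $K<k\le2K$. The policy is online, so $\phi_k$ is unchanged if we condition on all of the last $k$ periods bringing type 1 customers. Under this conditioning the exceptional sequences have probability at most $3^k\delta_T$.

Fix any other such sequence. Let $u$ be the first of the last $k$ customers, and let $v$ be a later one. Join them by at most $k/j+1$ steps of length at most $j$. If $u$ is accepted and $v$ is rejected, some step goes from an acceptance to a rejection. Weak fairness therefore gives
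\[
\PP_\omega[x_{1,u}=1,\,x_{1,v}=0]\le(k/j+1)\,\alpha d(j)\le\tfrac1{12}.
\]
On the event defining $\phi_k$, this outcome occurs for at least $k/6$ indices $v$. Markov's inequality gives $\phi_k\le1/2+3^k\delta_T$. Lemma~\ref{lem:I2} completes the proof.

\emph{Part (ii).} Let $T=\lfloor1/(8\alpha)\rfloor$ and $m=\lfloor T/4\rfloor$. Some consecutive decisions differ with probability at most $2\alpha T+1/2\le3/4$. Apply Lemma~\ref{lem:I1}. \qed

\section{Supplementary Material for Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
\emph{Part (i).} We have $\sum_{u=1}^{N_i}f_{i,u}\le R/\ln2+T2^{-H/R}\le3R$. So the planner is admissible and Theorem~\ref{thm:slide} applies.

Fix the arrivals and the randomness of $\pi$. The first type $i$ block is issued at $i(1)$. As the notice is nondecreasing, each block is followed by another within $R$ further type $i$ customers, if that many arrive. By induction, $0\le\tilde X_i-Q<R$ just after each block: the difference grows by at most $R$ before the next block, and it is then reduced by $R$ if it has reached $R$. At the end of the horizon we therefore have
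\[
\tilde X_i-2R\le Q_i\le\tilde X_i,\qquad F_i-N_i\le H+R.
\]
The vector $\tilde X$ respects the capacities, so Lemma~\ref{lem:cap} with $b=R$ gives $\sum_iV_i\le\rho(n+1)R$. By \eqref{eq:count}, the expected loss is at most $\bar r[n(H+9R)+\rho(n+1)R]$, which is $O(W\ln(2+T/W))$.

\emph{Part (ii).} Suppose the expected loss is at most $D$ on every sequence. On the sequence consisting of $m$ type 1 customers, some $K\le m$ has $\PP[x_{1,K}=0]\le D/m$.

Next consider $K$ type 1 customers followed by $m-K$ type 2 customers. The arrivals could stop here, so the expected remaining inventory is at most $D$. Continue with $m$ more type 1 customers, and put $q_k=\PP[x_{1,K+k}=0]$. Since the policy is online, $q_0\le D/m$. By \eqref{eq:fair}, $q_k\le q_{k-1}+\alpha q_k$. Hence $q_k\le(1-\alpha)^{-k}q_0\le e^{2\alpha k}D/m$.

If $D\ge m/2$, the claim follows from $\ln(\alpha m)\le\alpha m$. Otherwise $\lfloor2D\rfloor+1\le m$. At most $D$ of the last $m$ customers are accepted in expectation, so $q_k>1/2$ for some $k\le2D+1$. Thus
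\[
\alpha m<2\alpha D\,e^{4\alpha D+2\alpha}\le e^{5\alpha D+1},
\]
where we used $2x\le e^x$. Take logarithms.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:seq}}\label{app:seq}

\subsection{Proof of Theorem~\ref{thm:seq}(i)}

The planner depends only on the arrival sequence $\omega$. Let $U_i=Q_i-V_i$ be its final number of funded tickets, so that $\sum_iA_iU_i\le m$. The \emph{free run} is Algorithm~\ref{alg:seq} without Step~3, using the same coins. Let $X_i^\circ$ be its final acceptance counts. A type that lacks inventory once lacks it forever. The actual run is therefore obtained by passing the acceptances of the free run through the capacity check of Lemma~\ref{lem:cap}.

\emph{Part 1: fairness.} The history determines the target and the inventory. So a violation can occur only when a customer's predecessor of the same type was accepted and inventory is lacking.

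Call type $i$ \emph{exposed} if, in the free run, some type $i$ customer has an accepted predecessor and finds at least $U_i$ type $i$ acceptances already made. Suppose no type is exposed. An accept target requires $B>0$. So every customer who is accepted, or whose predecessor was accepted, finds fewer than $U_i$ acceptances. The counts never exceed $U$, and inventory suffices for all these customers. The two runs then coincide, and there is no violation.

By Lemma~\ref{lem:max}, $\PP[Y_\theta>\Delta]\le2ne^{-8\ell}\le\delta/2$. Fix $\omega$ with $Y_\theta\le\Delta$, and fix a type $i$. If some customer $i(u)$ finds $B\ge(\lambda_i+\theta)\tau+\Delta$, then $B\ge N_i-u+1$. In that case every type $i$ customer finds fewer than $U_i$ acceptances, and $i$ is not exposed.

So if $i$ is exposed, its target is accept only when $B\ge G$, and hence only when the count is at most $U_i-G$. Since somebody is accepted, $U_i\ge G$. Let $u_0$ be the customer whose acceptance raises the count to $U_i-G+1$. All later targets are reject. The count can then reach $U_i$ only if the next $G-1$ type $i$ coins are tails. As $u_0$ is a stopping time for the coins, $i$ is exposed with probability at most $(1-\beta)^{G-1}\le e^{-\ell}=\delta/(4n)$. A union bound proves sequential fairness.

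\emph{Part 2: the excess.} Put $\epsilon=\theta\lmin/(2(\kappa+1))$. When a ticket is issued at $i(u)$, we have $\|\hat N-N\|\le Y_\epsilon+\epsilon\tau$ and
\[
F-u\le\min\{G,\lambda_i\tau\}\le\theta G+(1-\theta)\lambda_i\tau.
\]
By Lemma~\ref{lem:excess}, its excess is at most $\frac32+(\kappa+1)(Y_\epsilon+\epsilon\tau)+\frac\theta2(G-\lambda_i\tau)$. Hence $\Phi\le\frac32+(\kappa+1)Y_\epsilon+\theta G/2$, and $\E\Phi=O(\ell/\sqrt\beta)$ by Lemma~\ref{lem:max}. By \eqref{eq:Phi} and Lemma~\ref{lem:cap}, $\sum_iV_i\le\rho(n\Phi+1)$.

\emph{Part 3: regret.} Fix any $\omega$, and let $\Gamma=\Delta+\theta G/\lmin=O(\ell/\sqrt\beta)$. The threshold in Step~1 is at most $h_{i,u}+\Gamma$, as one sees by separating the cases $\lambda_i\tau\ge G$ and $\lambda_i\tau<G$.

Suppose the target at $i(u)$ in the free run is reject. Let $F'\ge u+h_{i,u}$ and $U'$ be the current numbers of issued and funded type $i$ tickets. The number of earlier type $i$ rejections is
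\[
u-1-(U'-B)<F'-U'+\Gamma\le P_i+V_i+\Gamma.
\]
So once the rejections reach $\lceil P_i+V_i+\Gamma\rceil$, the target is accept forever, and rejections end at the next head. This threshold is determined by $\omega$. With \eqref{eq:Phi}, we obtain
\[
\E[X_i^\circ\mid\omega]\ge z_i^\star-\Phi-V_i-\Gamma-1-1/\beta.
\]
Similarly, once the acceptances reach $U_i$, the target is reject forever. Thus $\E[(X_i^\circ-U_i)^+\mid\omega]\le1/\beta$. Apply Lemma~\ref{lem:cap} with $z=U$ and $b=\max_i(X_i^\circ-U_i)^+$. It shows that the actual run loses at most $\rho(n^2/\beta+1)$ of the free run's acceptances in expectation. Together with Part~2, the regret is $O(1/\beta+\ell/\sqrt\beta)$. Finally $\ell=O(\ln(1/\delta))$, since $\delta\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:seq}(ii) and (iii)}

\begin{lemma}\label{lem:trap}
On $\mathcal I_1$ or $\mathcal I_2$, condition on a history in which a type 1 customer has just been accepted and fewer than $k$ units remain. Condition also on a future arrival sequence with at least $k$ customers, all of type 1. Then a violation occurs with probability at least $(1-\beta)^k$.
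\end{lemma}

\begin{proof}
The policy is online and arrivals are independent, so conditioning on future arrivals does not alter its decision probabilities given the history. Follow the path on which every customer is accepted. Inventory runs out on this path. Among the next $k$ customers there is therefore a first one whose rejection probability exceeds $\beta$. Each earlier one is accepted with conditional probability at least $1-\beta$.
\end{proof}

\emph{Part (ii).} First take $T=\lfloor1/(4\beta)\rfloor$ and $m=\lfloor T/4\rfloor$. The probability of a change at a customer with no violation is at most $\beta T$. So some change occurs with probability at most $\beta T+\delta\le3/4$, and Lemma~\ref{lem:I1} gives regret $\Omega(1/\beta)$.

For the second term, let
\[
p_0=\inf_{g\in\{1,2,\dots\}}\PP[\mathrm{Bin}(2g^2,1/2)\ge g^2+g].
\]
Each term is positive, and the limit is positive by the central limit theorem. So $p_0>0$. Put
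\[
g=\lfloor\beta^{-1/2}\rfloor,\qquad j=\Big\lfloor\frac{\ln(1/(4\delta))}{4+\ln(1/p_0)}\Big\rfloor.
\]
If $j<4$, then $\ln(1/\delta)$ is bounded by an absolute constant, and the first instance suffices. Otherwise take $m=(g^2+g)j$ and $T=2m$. The horizon consists of $2gj$ initial periods followed by $j$ segments of $2g^2$ periods.

Let $p$ be the probability of an acceptance in the initial periods. Independently of those periods, the segments bring at least $m$ customers with probability at least $p_0^j$. Also $(1-\beta)^m\ge e^{-2\beta m}\ge e^{-4j}$. Lemma~\ref{lem:trap}, applied at the first acceptance, gives $\delta\ge p\,(p_0e^{-4})^j$. Hence $p\le1/4$.

The expected number of rejections in the initial periods is then at least $gj-2gjp\ge gj/2$. Since $\E N_1=m$, the expected revenue is at most $m-gj/2$. The expected hindsight revenue is
\[
\E\min\{N_1,m\}=m-\tfrac12\E|N_1-m|\ge m-\sqrt T/4\ge m-g\sqrt j/2.
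\]
As $j\ge4$, the regret is at least $gj/4=\Omega(\beta^{-1/2}\ln(1/\delta))$. Choose whichever of the two instances gives the larger bound.

\emph{Part (iii).} Let $K=\lfloor\frac12\log_6(T/2)\rfloor$ and $K<k\le2K$. The last $k$ periods all bring type 1 customers with probability $3^{-k}$. On the event defining $\phi_k$, fewer than $k-1$ units remain after the first of them is accepted. Lemma~\ref{lem:trap} gives $1/T\ge3^{-k}2^{-k}\phi_k$, so $\phi_k\le1/2$. By Lemma~\ref{lem:I2}, the regret is at least $K/12-o(1)$. \qed

\end{document}
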